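# Malicious Agents in Distributed Stochastic Gradient Descent: Neighbor Payments with Optimal Compensation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payment mechanisms for distributed stochastic gradient descent (SGD) are designed for agents who manipulate in prescribed, self-interested ways. Against arbitrary (Byzantine) agents, the standard defense is robust aggregation, which has a known floor. If a fraction $\delta$ of the agents attack and the honest gradients have variance $\zeta^2$ across agents, every algorithm suffers an excess loss of order $\delta\zeta^2/\mu$ on some $\mu$-strongly convex problem. We determine how much of the damage can be charged to the attackers. We construct budget-balanced payments between neighbors under which unmodified distributed SGD leaves the honest agents with a limiting loss, net of payments, of at most
$$\frac{\delta^2}{1-2\delta}\cdot\frac{\zeta^2}{2\mu}.$$
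This holds on every connected graph and against every adaptive, colluding attack, provided that the attackers carry weight at most $\delta<1/2$ in each neighborhood. For $\delta=1/3,1/4,\dots$, we prove that no protocol that reaches consensus has a smaller constant, even with a trusted server. The payments use the iterates of agents within two hops. If this information is only self-reported and attackers lie about it jointly, a second mechanism loses a factor $1+\mathcal O(\sqrt{\delta/\gamma}+\delta/\gamma)$, where $\gamma$ is the algebraic connectivity of the honest agents. Payments that use only the iterates of the two paying parties cannot guarantee any progress. The upper bounds also cover smooth nonconvex losses.

## I. Introduction

In distributed learning, agents train a common model by combining local stochastic gradient steps with averaging over a communication graph [1]. A participant that departs from the update rule can move the model of every other agent.

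Chen and Wang [2] proposed to control such behavior through payments between neighbors, with no server. Their agents may amplify gradients and add zero-mean noise, and do so only for their own benefit. They point out that malicious agents lie outside this model and may even collect money from it, and they leave mechanisms against such agents as an open direction.

A malicious agent need not respond to incentives, so incentive compatibility is not the relevant goal. Payments can instead serve as compensation: whatever the attackers do, they pay the honest agents for the loss they cause. The obstacle is that an attacker can behave exactly like an honest agent with unusual data, and under budget balance every charge is someone else's income. This article determines how much loss must remain uncompensated, and shows that neighbor payments attain this limit.

### A. Related literature

**Incentive-based approaches.** Charging an agent for its externality goes back to Clarke [3], and balanced quadratic charges to Groves and Ledyard [4]. Faithful implementations of distributed algorithms with a central tax authority are studied in [5]. Dorner et al. [6] and Chakarov et al. [7] use balanced quadratic payments in federated learning, and [2] introduces pairwise payments equal to a difference of two scores. We take the pairwise form from [2] and the squared-gradient score from [7]. These works bound the gain of a self-interested agent, and do not bound the loss inflicted by an arbitrary coalition.

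**Byzantine-robust approaches.** Karimireddy et al. [8] proved the lower bound $\Omega(\delta\zeta^2/\mu)$ for heterogeneous data. Matching algorithms and refined bounds appear in [8]–[11], and robust gossip on sparse graphs is developed in [12], [13]. Errors quadratic in $\delta$ are known for homogeneous data with bounded noise [14]. We use the idea, from [15], of averaging over time to separate a persistent attack from noise. Our communication model is local broadcast with locally bounded faults [16], [17].

**Economic defenses against attacks.** Staking and reward schemes against poisoning rely on votes or validation data [18], [19], or on rational adversaries [20]. Compensating victims from attackers' deposits has been proposed for blockchains [21]. Csóka et al. [22] guarantee each truthful agent an expected utility regardless of the others' behavior, using known type distributions. We assume no prior, no validation data and no rationality. We are not aware of an earlier bound on the compensated loss in Byzantine learning.

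**Table I.** Comparison with existing results.

| Approach | Serverless? | Arbitrary attacks? | Payments | Limiting honest loss, net of payments |
|---|---|---|---|---|
| [6], [7] | no | no | balanced | not analyzed |
| [2] | yes | no | balanced | no progress (Lemma 1) |
| [8]–[11] | no | yes | none | $\Theta(\delta\zeta^2/\mu)$ |
| [12], [13] | yes | yes | none | $\Omega(\delta\zeta^2/\mu)$ |
| This article | yes | yes$^{a}$ | balanced | $\Theta(\delta^2\zeta^2/\mu)$ |

$^{a}$ Unlike [12], [13], we require an attacker to send the same message to all its neighbors. This restriction alone does not lower the floor (Theorem 3(iii)).

### B. Contributions

- We give a budget-balanced mechanism whose limiting net loss is at most $\delta^2\zeta^2/(2\mu(1-2\delta))$ on every connected graph (Theorem 1). The learning algorithm is plain distributed SGD, and the mechanism does not need to know $\zeta$ or the noise level.
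- We prove a matching lower bound, including the constant (Theorem 3). Payments therefore improve the optimal guarantee by a factor of order $\delta$, and a server brings no further improvement.
- We identify the information that the payments need. The trajectories of the two parties do not suffice (Lemma 1). One additional self-reported message every $\sqrt T$ iterations suffices on well-connected graphs, even when attackers corroborate each other's lies (Theorem 2).
- We derive guarantees on accuracy itself. Damage beyond the threshold is paid for in full, and an attack that is worthwhile for agents with Lipschitz rewards causes an excess loss of only $\mathcal O(\delta^2)$ (Corollary 1).

Sec. II formulates the problem, Sec. III presents the mechanisms, Sec. IV states the guarantees and the lower bound, and Sec. V concludes. All proofs are in the Appendix.

*Notations:* $|\cdot|$ is the Euclidean norm, $[N]$ is the set of agents, and $\mathcal N_i$ is the set of neighbors of agent $i$. The attackers form a set $\mathcal B$, the honest agents form $\mathcal H=[N]\setminus\mathcal B$, and $h=|\mathcal H|$. For an array $x=(x_i)$ of vectors, the following refer to the honest entries only:
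$$\bar x=\frac1h\sum_{j\in\mathcal H}x_j,\qquad x^\perp=(x_j-\bar x)_{j\in\mathcal H},\qquad \|x\|^2=\frac1h\sum_{j\in\mathcal H}|x_j|^2=|\bar x|^2+\|x^\perp\|^2 .$$

## II. Problem Formulation and Preliminaries

### A. Distributed optimization and learning

The honest agents, who do not know $\mathcal B$, want to minimize
$$F(\theta)=\frac1h\sum_{j\in\mathcal H}f_j(\theta),\qquad \theta\in\mathbb R^n .$$
The network is described by a symmetric nonnegative matrix $A=[a_{ij}]$ with unit row sums, where $a_{ij}>0$ for $i\ne j$ exactly when $j\in\mathcal N_i$. The coupling matrix is $W=[w_{ij}]=(I+A)/2$.

**Assumption 1.** The graph is connected, so the second smallest eigenvalue $\gamma_0$ of $I-A$ is positive. For a known $\delta\in(0,1/2)$, the set $\mathcal B$ is *$\delta$-sparse*:
$$b_i:=\sum_{k\in\mathcal B}a_{ik}\le\delta\qquad\text{for all } i\in[N].$$

Summing over $i$ gives $|\mathcal B|\le\delta N$. On the complete graph with $a_{ij}=1/N$, the two conditions are equivalent. On a $d$-regular graph with edge weights $1/d$, sparsity means that every agent has at most $\delta d$ attacking neighbors.

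**Algorithm 1** (Distributed SGD in the presence of attackers)

1. All agents start from $\theta_{i,0}=\theta_0$.
2. For $t=0,\dots,T-1$:
   - each honest agent $j$ draws a stochastic gradient $g_{j,t}=\nabla f_j(\theta_{j,t})+\xi_{j,t}$ and broadcasts $\theta_{j,t+1}=\sum_k w_{jk}\theta_{k,t}-\lambda g_{j,t}$ to its neighbors;
   - each attacker $i$ broadcasts an arbitrary vector $\theta_{i,t+1}$.

All neighbors of an agent receive the same broadcast. A missing or malformed broadcast is read as zero. The attackers may collude, and they know all losses and the entire past.

**Assumption 2.**

(i) Each $\nabla f_j$, $j\in\mathcal H$, is $L$-Lipschitz, and $F^*=\inf F>-\infty$.

(ii) For all $\theta$, $\frac1h\sum_{j\in\mathcal H}|\nabla f_j(\theta)-\nabla F(\theta)|^2\le\zeta^2$.

(iii) Given the history up to and including the iterates at time $t$, the noise $\xi_{j,t}$ has mean zero and second moment at most $\sigma^2$.

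We write $V_0=\zeta^2+\sigma^2+L(F(\theta_0)-F^*)$.

### B. Compensation framework

Let $P_i$ be the total net payment made by agent $i$. As in [2], utility is linear in money and prescribed transfers are enforced, for example from deposits. Fix $\mu>0$ and define
$$\mathrm{Err}=\frac1{hT}\sum_{j\in\mathcal H}\sum_{t=0}^{T-1}\frac{|\nabla F(\theta_{j,t})|^2}{2\mu}.$$
If $F$ is $\mu$-strongly convex, then $F-F^*\le|\nabla F|^2/(2\mu)$. In that case $\mathrm{Err}$ bounds the mean excess loss of the iterates, and hence the excess loss of their average. For nonconvex $F$, it is the usual stationarity measure, and $\mu$ converts it into money.

**Definition 1** (Net loss). The net loss per honest agent is
$$\mathcal L=\mathrm{Err}+\frac1h\sum_{j\in\mathcal H}P_j .$$

Under budget balance, $\sum_iP_i=0$, the net loss is the error minus the compensation received from the attackers.

### C. Motivating example

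In [2], the transfer between two neighbors is a function of their two trajectories. No rule of this type can protect Algorithm 1.

**Lemma 1.** Let $a_{ij}=1/N$, $N\ge3$, $\delta=1/N$, $\theta_0=0$ and $\lambda\mu\le1-\delta$. Suppose that the net transfer on each edge is a function, possibly depending on the edge, of the trajectories of its two endpoints. For every $F_0>0$ there is an instance with one attacker, $\zeta=\sigma=0$, $L=\mu$ and $F(\theta_0)-F^*=F_0$, in which
$$\mathcal L\ge\Big(\frac{\delta}{\delta+\lambda\mu}\Big)^2F_0 .$$

*Proof.* See Appendix A.

As $\lambda\to0$, the right side tends to the initial error, although the honest data are identical and noiseless. The attacker simply broadcasts the negative of the honest iterate. Under the mechanism of [2], this attack triggers no transfer at all. The attack is outside the action space considered there.

## III. Payment Mechanism Design for Distributed Stochastic Gradient Descent

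Let $T=K^2$ for an integer $K$, and split the iterations into $K$ blocks $\mathcal I_s=\{sK,\dots,sK+K-1\}$, $s=0,\dots,K-1$. For parameters $\alpha\in(0,1]$ and $\eta\ge1$, set
$$\lambda=\frac{\alpha}{LK},\qquad \tau=\frac1{\alpha K}.$$
For all agents, honest or not, define
$$u_{i,t}=\frac{\theta_{i,t}}{2\lambda},\quad \phi_{ik,t}=u_{k,t}-u_{i,t},\quad \nu_{i,t}=\sum_ka_{ik}\phi_{ik,t},\quad m_{i,t}=\nu_{i,t}-2(u_{i,t+1}-u_{i,t}). \tag{1}$$
Here $\nu_{i,t}$ is the pull that the neighbors exert on agent $i$. Since $A$ is symmetric, $\sum_i\nu_{i,t}=0$. Moreover $\theta_{i,t+1}=\sum_kw_{ik}\theta_{k,t}-\lambda m_{i,t}$, so $m_{i,t}$ is the gradient that agent $i$ effectively used.

For any sequence of vectors $(z_t)$ and $1\le p\le K$, write
$$z^{s,p}=\frac1K\sum_{t=sK}^{sK+p-1}z_t,\qquad Q_s(z)=\frac1K\sum_{p=1}^K|z^{s,p}|^2,\qquad J_s(z)=\frac1K\sum_{t\in\mathcal I_s}|z_t|^2 .$$
Thus $z^{s,K}$ is the mean over block $s$.

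The first mechanism assumes that each agent sees the true iterates of all agents within two hops. This holds on the complete graph, and whenever broadcasts are written to a shared log.

**Mechanism 1** (Observed scores). Set $M=(1-2\delta)/\delta$ and $c=(1+\eta\alpha)/(2\mu M)$. After each block $s$:

1. Agent $i$ and its neighbors compute $\Delta_i^s=|\nu_i^{s,K}|^2+\eta\alpha\,Q_s(\nu_i)+\eta\tau\,J_s(m_i)$.
2. Agent $i$ pays each neighbor $j$ the net amount $\frac cK\,a_{ij}(\Delta_i^s-\Delta_j^s)$.

To see where $c$ comes from, suppose that the network is at rest near a point $\theta$. Then $\nu_j=\nabla f_j(\theta)$ for honest $j$, so the attackers' pulls must sum to $-h\nabla F(\theta)$. Because the attackers are few, their squared pulls are large. The first term of the score then yields at least $c(M|\nabla F(\theta)|^2-\delta\zeta^2)$ per honest agent. With $c\approx1/(2\mu M)$, this covers the error up to $\delta\zeta^2/(2\mu M)$.

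An attacker need not leave the network at rest. It can oscillate within a block so that its mean pull vanishes, and the other two terms charge for this. Their coefficients are small, which keeps the gradient noise out of the limiting bound.

When only neighbors' iterates are visible, scores must be reported. Two adjacent attackers can then invent values on their common edge and make their pulls appear to vanish. The second mechanism also charges for the individual edge values, so that concealment is costly. It uses the following condition.

**Assumption 3.** We have $\delta\le1/4$. The Laplacian $\Lambda$ of the subgraph induced by $\mathcal H$, with weights $a_{jk}$, has second smallest eigenvalue at least $\gamma$, for a known $\gamma\in[8\delta^2,1]$.

That eigenvalue is always at least $\gamma_0-\delta$. Indeed, a vector $x$ supported on $\mathcal H$ satisfies $x^\top(I-A)x=x^\top\Lambda x+\sum_jb_jx_j^2$.

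**Mechanism 2** (Self-reported scores). Set
$$\beta=\tfrac12\sqrt{\delta\gamma},\qquad \kappa=1+2\sqrt{\delta/\gamma},\qquad M=\frac{(1-\delta)^2}{\delta\kappa},\qquad c=\frac{1+\eta\alpha}{2\mu M}.$$
After each block $s$:

1. Agent $i$ broadcasts one entry $(\psi_{ik},r_{ik})\in\mathbb R^n\times[0,\infty)$ for each $k\in\mathcal N_i$. Honest agents report the correct entries
$$\psi^*_{ik}=\phi_{ik}^{s,K},\qquad r^*_{ik}=\eta\alpha\,Q_s(\phi_{ik})+\eta\tau\,J_s(\phi_{ik}).$$
2. Its score is $\Delta_i^s=\big|\sum_{k\in\mathcal N_i}a_{ik}\psi_{ik}\big|^2+\sum_{k\in\mathcal N_i}a_{ik}\big(\beta|\psi_{ik}|^2+r_{ik}\big)$.
3. Agent $i$ pays each neighbor $j$ the net amount $\frac cK\,a_{ij}(\Delta_i^s-\Delta_j^s)$.
4. If its entry for $j$ is incorrect, agent $i$ also pays $j$ the fine $\frac cK\Phi_{ij}$, where
$$\Phi_{ij}=\Delta_i^s+a_{ij}\big(2(1+\beta)|\psi_{ij}-\psi_{ij}^*|^2+r_{ij}^*\big).$$

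Both mechanisms are budget-balanced on every run. In Mechanism 2, every transfer between $i$ and $j$ is determined by the broadcasts of $i$ and $j$ alone, so both can verify it. An honest agent is never fined.

## IV. Convergence Rate and Compensation Analysis

### A. Guarantees under arbitrary attacks

**Theorem 1** (Observed scores). There are constants $\eta$ and $C$, depending only on $\delta$ and $\gamma_0$, with the following property. Under Assumptions 1 and 2, if $\eta T^{-1/4}\le\alpha\le1/\eta$, then Algorithm 1 with Mechanism 1 satisfies, for every attack,
$$\mathbb E[\mathcal L]\le\frac{\delta^2}{1-2\delta}\cdot\frac{\zeta^2}{2\mu}+\frac C\mu\Big(\alpha\zeta^2+\frac{V_0}{\alpha\sqrt T}\Big). \tag{2}$$
If the scores are public and Step 2 is applied to all pairs with $1/N$ in place of $a_{ij}$, then (2) holds for every $\mathcal B$ with $|\mathcal B|\le\delta N$, wherever the attackers are placed.

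*Proof.* See Appendix C.

**Theorem 2** (Self-reported scores). There are constants $\eta$ and $C$, depending only on $\delta$ and $\gamma$, with the following property. Under Assumptions 1–3, if $\eta T^{-1/4}\le\alpha\le1/\eta$, then Algorithm 1 with Mechanism 2 satisfies, for every attack on the iterates and the reports,
$$\mathbb E[\mathcal L]\le\Big(\frac{1+2\sqrt{\delta/\gamma}}{1-\delta}\Big)^2\frac{\delta^2\zeta^2}{2\mu}+\frac C\mu\Big(\alpha\zeta^2+\frac{V_0}{\alpha\sqrt T}\Big). \tag{3}$$

*Proof.* See Appendix C.

With $\alpha=\eta T^{-1/4}$, the bounds converge to their first terms at rate $\mathcal O(T^{-1/4})$. With a small fixed $\alpha$, they reach any prescribed multiple larger than one of those terms at rate $\mathcal O(T^{-1/2})$, the usual rate of nonconvex SGD.

**Corollary 1.** Let $\epsilon_T$ be the right side of (2) or (3), and consider an attack with integrable payments.

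(i) The attackers pay $\mathbb E\sum_{i\in\mathcal B}P_i\ge h(\mathbb E[\mathrm{Err}]-\epsilon_T)$. In particular, their expected income is at most $h\epsilon_T$.

(ii) Let $F$ be $\mu$-strongly convex with minimizer $\theta^*$, and let $\hat\theta=\frac1T\sum_{t<T}\bar\theta_t$. Suppose that each attacker has an $L_R$-Lipschitz reward $R_i(\hat\theta)$. Suppose also that the attack is no worse for the coalition than accepting $\theta^*$ at no charge, that is, $\mathbb E\sum_{i\in\mathcal B}(R_i(\hat\theta)-P_i)\ge\sum_{i\in\mathcal B}R_i(\theta^*)$. Then
$$\mathbb E[F(\hat\theta)-F^*]\le2\epsilon_T+\frac{2\delta^2L_R^2}{(1-\delta)^2\mu}.$$

(iii) Let $\mathcal B=\emptyset$, and use Mechanism 1 with $\alpha=\eta T^{-1/4}$. As $T\to\infty$, both $\mathbb E[\mathrm{Err}]$ and the disagreement
$$\mathrm{Dis}=\frac1{NT}\sum_{i}\sum_{t<T}\mathbb E|\theta_{i,t}-\bar\theta_t|$$
tend to zero. Moreover, $\limsup\frac1N\sum_i\mathbb E|P_i|\le\delta\zeta^2/(\mu(1-2\delta))$.

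*Proof.* See Appendix D.

### B. Optimality analysis

A *protocol* is any procedure that produces models $\theta_{i,t}$, $t<T$, and integrable payments with $\sum_iP_i\ge0$. It may use a trusted server, unlimited communication and exact gradients, and it may burn money. A protocol with one output per agent corresponds to constant sequences. A family of protocols indexed by $T$ *reaches consensus* if $\mathrm{Dis}\to0$ on every attack-free instance whose losses are $\frac\mu2|\theta|^2$ plus linear terms.

**Theorem 3** (Lower bounds). Let $n\ge2$, $L\geq\mu$, and $\delta=1/q$ for an integer $q\ge3$. Suppose that $[N]$ can be partitioned into $q$ $\delta$-sparse sets of equal size. Let $\mathcal L^{\max}$ be the supremum of $\mathbb E[\mathcal L]$ over noiseless instances satisfying Assumption 2 in which the losses are $\frac\mu2|\theta|^2$ plus linear terms and one of these sets attacks.

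(i) Every protocol has $\mathcal L^{\max}\ge\dfrac{\delta^2}{(1-\delta)^2}\cdot\dfrac{\zeta^2}{2\mu}$.

(ii) Every family that reaches consensus has $\liminf_{T\to\infty}\mathcal L^{\max}\ge\dfrac{\delta^2}{1-2\delta}\cdot\dfrac{\zeta^2}{2\mu}$.

(iii) Every protocol without payments has $\mathcal L^{\max}\ge\dfrac{\delta\zeta^2}{8\mu}$.

Each bound is witnessed by finitely many instances that do not depend on the protocol or on $T$.

*Proof.* See Appendix E.

On these instances $\mathrm{Err}$ equals the mean excess loss. Part (iii) is the argument of [8], adapted so that the comparison is made within one model. By Corollary 1(iii), our protocol reaches consensus. Theorems 1 and 3(ii) therefore give the exact optimal limiting net loss.

**Remark 1.** The partition exists on the complete graph whenever $q$ divides $N$. It also exists on sparse graphs. Take $A=A'\otimes(\mathbf 1_q\mathbf 1_q^\top/q)$, where $A'$ is the weight matrix of a bounded-degree expander, and partition by the second index. The degree is then independent of $N$, and $\gamma_0$ is bounded below. On these graphs, Mechanism 2 is within a factor $1+\mathcal O(\sqrt\delta)$ of every protocol for small $\delta$. We do not claim that (3) is tight when $\gamma\ll\delta$.

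**Remark 2.** The guarantee concerns the honest agents as a group, as does the objective $F$. An attacker willing to pay can still degrade the model, and the theorems then say that it pays for the damage. Honest agents are assumed to follow the protocol, as is standard in Byzantine learning. We do not claim that doing so is an exact best response.

## V. Conclusion

Budget-balanced payments reduce the loss that malicious agents can impose on honest ones from order $\delta\zeta^2/\mu$ to $\delta^2\zeta^2/(2\mu(1-2\delta))$, and this value is optimal in the sense of Theorem 3. Attaining it requires no server and no change to the learning algorithm. It does require information beyond the trajectories of the two paying parties. On well-connected graphs, occasional self-reports supply that information at almost no cost.

## Appendix

We write $\operatorname{Av}_t$ for the average over $t=0,\dots,T-1$, and $\operatorname{Av}_s$ for the average over blocks. We often use
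$$(x+y)^2\le(1+\alpha)x^2+2y^2/\alpha\qquad(0<\alpha\le1). \tag{4}$$

### A. Proof of Lemma 1

Choose $x$ with $\mu|x|^2/2=F_0$. Define a sequence $\chi$ by $\chi_0=0$ and $\chi_{t+1}=(1-\delta-\lambda\mu)\chi_t+\lambda\mu x$.

In instance $(i,\pm)$, agent $i$ attacks by broadcasting $\mp\chi_t$, and all other agents have the loss $\frac\mu2|\theta\mp x|^2$. By induction, every honest iterate equals $\pm\chi_t$. We have $\chi_t=\vartheta_tx$ with $0\le\vartheta_t\le\lambda\mu/(\delta+\lambda\mu)$. Hence $\mathrm{Err}\ge(\delta/(\delta+\lambda\mu))^2F_0$ in all $2N$ instances.

Let $\Pi_{ij}(y,z)=-\Pi_{ji}(z,y)$ be the net transfer from $i$ to $j$ when their trajectories are $y$ and $z$. Summed over the $2N$ instances, the attacker's payments equal
$$\sum_{i\ne j}\big[\Pi_{ij}(-\chi,\chi)+\Pi_{ij}(\chi,-\chi)\big]=\sum_{i\ne j}\big[\Pi_{ij}(-\chi,\chi)+\Pi_{ji}(\chi,-\chi)\big]=0 .$$
So in some instance the attacker pays at most zero, and there $\mathcal L\ge\mathrm{Err}$. ∎

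### B. Auxiliary lemmas

All inequalities in Lemmas 2 and 3 hold on every sample path, which is why the attack may be adaptive and unbounded. Define
$$G=\operatorname{Av}_t|\nabla F(\bar\theta_t)|^2,\qquad U=\frac1T\sum_{t=0}^{T}\|u_t^\perp\|^2,$$
$$Y=\operatorname{Av}_s|\bar\nu^{s,K}|^2,\qquad Y'=\operatorname{Av}_sQ_s(\bar\nu),\qquad Z=\operatorname{Av}_s\max_p\|(\nu^{s,p})^\perp\|^2,$$
$$V=\zeta^2+L(F(\theta_0)-F^*)+\operatorname{Av}_t\|\xi_t\|^2+K\operatorname{Av}_s\max_p\|\xi^{s,p}\|^2 .$$
For each $s$, the sequence $(\xi^{s,p})_p$ is a martingale. Doob's inequality gives $\mathbb E\max_p\|\xi^{s,p}\|^2\le4\sigma^2/K$. Hence, under every attack,
$$\mathbb E[V]\le5V_0. \tag{5}$$
Put $e_{j,t}=g_{j,t}-\nabla f_j(\bar\theta_t)$ for $j\in\mathcal H$. Smoothness gives
$$\|e_t-\xi_t\|\le2\lambda L\|u_t^\perp\|=\frac{2\alpha}K\|u_t^\perp\|. \tag{6}$$
Together with Assumption 2(ii), this yields
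$$\operatorname{Av}_t\|g_t\|^2\le3(G+V)+12\alpha^2U,\qquad \operatorname{Av}_t\|g_t^\perp\|^2\le3V+12\alpha^2U. \tag{7}$$

The first lemma bounds the damage that an attack can cause.

**Lemma 2.** There are absolute constants $\alpha_0,C_0>0$ such that, for $\alpha\le\alpha_0$,
$$Z\le(1+\alpha)\zeta^2+C_0\tau(U+V), \tag{8}$$
$$\max\{G,\,2\mu\,\mathrm{Err}\}\le(1+C_0\alpha)Y+C_0\alpha Y'+C_0\tau(U+V). \tag{9}$$

*Proof.* Let $U_s=\sum_{t=sK}^{sK+K}\|u_t^\perp\|^2$ and $d_s=\max_p\|\xi^{s,p}\|+6\sqrt{U_s}/K$. Since $\operatorname{Av}_sU_s\le2KU$,
$$\operatorname{Av}_sd_s^2\le144(U+V)/K. \tag{10}$$
By (6), $\|e^{s,p}\|\le d_s-4\sqrt{U_s}/K$.

For honest agents $m_{j,t}=g_{j,t}$, so (1) gives
$$\nu^{s,p}=g^{s,p}+\frac2K(u_{sK+p}-u_{sK})\quad\text{on }\mathcal H .$$
We center this identity and use $g_{j,t}=\nabla f_j(\bar\theta_t)+e_{j,t}$. This gives $\|(\nu^{s,p})^\perp\|\le\zeta+d_s$. Now (4) and (10) prove (8).

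For (9), let $x_s=\bar\theta_{sK}$ and
$$G_s=\frac1K\sum_{t\in\mathcal I_s}|\nabla F(\bar\theta_t)|^2,\qquad \omega_s^2=\frac{L^2}K\sum_{t\in\mathcal I_s}|\bar\theta_t-x_s|^2 .$$
Averaging (1) over $\mathcal H$ gives
$$\bar\theta_{sK+p}-x_s=\frac\alpha L\big(\bar\nu^{s,p}-\bar g^{s,p}\big). \tag{11}$$
Since $\bar g_t=\nabla F(\bar\theta_t)+\bar e_t$, we have $|\bar g^{s,p}|\le\sqrt{G_s}+d_s$. Therefore
$$\omega_s^2\le3\alpha^2\big(Q_s(\bar\nu)+G_s+d_s^2\big). \tag{12}$$
Smoothness also gives
$$|\bar g^{s,K}-\nabla F(x_s)|\le\omega_s+d_s,\qquad \sqrt{G_s}\le|\nabla F(x_s)|+\omega_s. \tag{13}$$
By (11) and (13), $x_{s+1}=x_s-\frac\alpha L(\nabla F(x_s)+z_s)$ with $|z_s|\le|\bar\nu^{s,K}|+\omega_s+d_s$. As $\alpha\le1$, the descent inequality gives
$$F(x_{s+1})\le F(x_s)-\frac\alpha{2L}|\nabla F(x_s)|^2+\frac\alpha{2L}|z_s|^2 .$$
Summing over the $K$ blocks and using (4),
$$\operatorname{Av}_s|\nabla F(x_s)|^2\le2\tau V+(1+\alpha)Y+\frac4\alpha\operatorname{Av}_s(\omega_s^2+d_s^2).$$
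We combine this with the second bound in (13), and then use (4), (10) and (12). For an absolute constant $C$,
$$G\le(1+\alpha)^2Y+C\alpha(Y'+G)+C\tau(U+V).$$
When $C\alpha\le1/2$, the term $C\alpha G$ can be absorbed, which proves (9) for $G$. Finally, smoothness and (4) give $2\mu\,\mathrm{Err}\le(1+\alpha)G+8\tau U$. ∎

The second lemma shows that the attackers pay for each quantity they control in (8) and (9). Define $S$ by
$$-\frac1h\sum_{j\in\mathcal H}P_j=cS .$$
Let $\rho=\delta$ for Mechanism 1 and $\rho=\delta\kappa$ for Mechanism 2.

**Lemma 3.** There are constants $\alpha_1,c_1,C_1>0$ such that, for $\alpha\le\alpha_1$ and every $\eta\ge1$,
$$S\ge MY-\rho Z+\eta\alpha\,(c_1Y'-C_1Z)+\eta\tau\,\big(c_1U-C_1(G+V)\big). \tag{14}$$
The constants depend only on $(\delta,\gamma_0)$ for Mechanism 1, and only on $(\delta,\gamma)$ for Mechanism 2.

*Proof.* For an array of nonnegative numbers $(x_i)$, put
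$$\mathcal T(x)=\frac1h\Big[(1-\delta)\sum_{i\in\mathcal B}x_i-\delta\sum_{j\in\mathcal H}x_j\Big].$$
Transfers between honest agents cancel. For the remaining transfers, sparsity gives
$$\sum_{i\in\mathcal B,\,j\in\mathcal H}a_{ij}(\Delta_i^s-\Delta_j^s)=\sum_{i\in\mathcal B}(1-b_i)\Delta_i^s-\sum_{j\in\mathcal H}b_j\Delta_j^s\ \ge\ h\,\mathcal T(\Delta^s). \tag{15}$$
Since $|\mathcal B|/h\le\delta/(1-\delta)$, the Cauchy–Schwarz inequality shows that
$$\sum_{i\in\mathcal B}z_i=-hv\quad\Longrightarrow\quad\frac1h\sum_{i\in\mathcal B}|z_i|^2\ge\frac{1-\delta}\delta|v|^2. \tag{16}$$
Write $M_0=(1-2\delta)/\delta$.

*1) Mechanism 1.* If an array of vectors satisfies $\sum_{i\in[N]}\nu_i=0$, then (16) gives
$$\mathcal T\big((|\nu_i|^2)_i\big)\ge\frac{(1-\delta)^2}\delta|\bar\nu|^2-\delta\|\nu\|^2=M_0|\bar\nu|^2-\delta\|\nu^\perp\|^2 .$$
This applies to every $\nu^{s,p}$. So the first two terms of the score contribute at least $M_0Y-\delta Z+\eta\alpha(M_0Y'-\delta Z)$ to $\operatorname{Av}_s\mathcal T(\Delta^s)$.

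For the third term, let $\upsilon_t=\min_x\sum_{i\in[N]}|u_{i,t}-x|^2$. Then $\upsilon_0=0$ and $\upsilon_t\ge h\|u_t^\perp\|^2$. On the whole network, $u_{t+1}=Wu_t-m_t/2$, and $W$ contracts by the factor $1-\gamma_0/2$ on the orthogonal complement of the constants. By convexity of the square,
$$\upsilon_{t+1}\le\Big(1-\frac{\gamma_0}2\Big)\upsilon_t+\frac1{2\gamma_0}\sum_{i\in[N]}|m_{i,t}|^2 .$$
Summing over $t$,
$$\gamma_0^2U\le\operatorname{Av}_t\frac1h\sum_{i\in[N]}|m_{i,t}|^2. \tag{17}$$
By (17) and (7),
$$\begin{aligned}\operatorname{Av}_s\mathcal T\big((J_s(m_i))_i\big)&=(1-\delta)\operatorname{Av}_t\frac1h\sum_{i\in[N]}|m_{i,t}|^2-\operatorname{Av}_t\|g_t\|^2\\&\ge\Big(\frac{\gamma_0^2}2-12\alpha^2\Big)U-3(G+V).\end{aligned}$$
This proves (14) for $\alpha\le\gamma_0/7$.

The payment weights were used only in (15). With weights $1/N$, that inequality holds whenever $|\mathcal B|\le\delta N$. So (14) also holds for the variant in Theorem 1.

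*2) Mechanism 2.* We proceed in four steps.

*Step 1: false entries on edges to honest agents.* Fix a block and an attacker $i$. Let $\Delta_i^\circ$ be the score obtained by correcting all its entries for honest neighbors. Let $\mathcal W_i$ be the set of honest neighbors whose entries were incorrect. By $|x+y|^2\le2|x|^2+2|y|^2$ and Jensen's inequality,
$$\Delta_i^\circ\le2\Delta_i^s+\sum_{j\in\mathcal W_i}a_{ij}\big(2(1+\beta)|\psi_{ij}-\psi_{ij}^*|^2+r_{ij}^*\big).$$
If $\mathcal W_i=\emptyset$, then $\Delta_i^\circ=\Delta_i^s$. In either case,
$$(1-b_i)\Delta_i^s+\sum_{j\in\mathcal W_i}\Phi_{ij}\ge(1-\delta)\Delta_i^\circ .$$
Put $\Delta_j^\circ=\Delta_j^s$ for honest $j$. The identity in (15) then gives $S\ge\operatorname{Av}_s\mathcal T(\Delta^\circ)$.

*Step 2: false entries on edges between attackers.* For $i\in\mathcal B$, let
$$z_i=\sum_{j\in\mathcal H}a_{ij}\phi_{ij}^{s,K},\qquad z_i'=\sum_{k\in\mathcal B\cap\mathcal N_i}a_{ik}\psi_{ik}.$$
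Sparsity gives $|z_i'|^2\le\delta\sum_{k\in\mathcal B\cap\mathcal N_i}a_{ik}|\psi_{ik}|^2$. For every value of $z_i'$,
$$|z_i+z_i'|^2+\frac\beta\delta|z_i'|^2\ge\frac{|z_i|^2}{1+\delta/\beta}=\frac{|z_i|^2}\kappa .$$
Therefore
$$\Delta_i^\circ\ge\frac{|z_i|^2}\kappa+\sum_{j\in\mathcal H\cap\mathcal N_i}a_{ij}\big(\beta|\phi_{ij}^{s,K}|^2+r_{ij}^*\big). \tag{18}$$

For an array $u=(u_i)_{i\in[N]}$, define
$$X(u)=\frac1h\sum_{i\in\mathcal B,\,j\in\mathcal H}a_{ij}|u_i-u_j|^2,\qquad D(u)=\frac1h\sum_{j,k\in\mathcal H}a_{jk}|u_j-u_k|^2,$$
where the second sum runs over ordered pairs. Let $\Omega(u)=(1-2\delta)X(u)-\delta D(u)$.

We have $\sum_{i\in\mathcal B}z_i=-h\bar\nu^{s,K}$. We apply (16) and (18) to the attackers, and insert the honest agents' correct scores. This gives
$$\mathcal T(\Delta^\circ)\ge M|\bar\nu^{s,K}|^2-\delta\|\nu^{s,K}\|^2+\beta\,\Omega(u^{s,K})+\frac{\eta\alpha}K\sum_{p=1}^K\Omega(u^{s,p})+\frac{\eta\tau}K\sum_{t\in\mathcal I_s}\Omega(u_t). \tag{19}$$

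*Step 3: a bound on $\Omega$ for a single array.* Given $u$, let $\nu_j=\sum_ka_{jk}(u_k-u_j)$ and $y_j=\sum_{i\in\mathcal B}a_{ij}(u_i-u_j)$ for $j\in\mathcal H$. On $\mathcal H$ we have $\nu=y-\Lambda u$. Hence $\bar y=\bar\nu$ and $\Lambda u=y^\perp-\nu^\perp$. Sparsity and Assumption 3 give
$$\|y\|^2\le\delta X(u),\qquad 2\gamma\|u^\perp\|^2\le D(u)\le\frac2\gamma\|\Lambda u\|^2\le\frac4\gamma\big(\|y^\perp\|^2+\|\nu^\perp\|^2\big). \tag{20}$$
Assumption 3 also gives $4\delta/\gamma\le1/(2\delta)\le M_0$. Thus
$$\Omega(u)\ge M_0\|y\|^2-\delta D(u)\ge M_0|\bar\nu|^2-\frac{4\delta}\gamma\|\nu^\perp\|^2. \tag{21}$$
We have $\beta M_0\ge\sqrt{\delta/2}\ge\delta$ and $\delta+4\beta\delta/\gamma=\delta\kappa$. After averaging over $s$, the first three terms of (19) therefore contribute at least $MY-\rho Z$. The fourth contributes at least $\eta\alpha(M_0Y'-4\delta Z/\gamma)$.

*Step 4: a bound on $\Omega$ along the trajectory.* On $\mathcal H$,
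$$u_{t+1}^\perp=(I-\Lambda/2)u_t^\perp+\tfrac12(y_t-g_t)^\perp .$$
The nonzero eigenvalues $\pi$ of $\Lambda$ lie in $[\gamma,2]$. For each of them, convexity gives
$$|(1-\pi/2)x+z/2|^2\le(1-\pi/2)|x|^2+|z|^2/(2\pi).$$
Summing over an eigenbasis,
$$\|u_{t+1}^\perp\|^2\le\|u_t^\perp\|^2-\frac14D(u_t)+\frac1{2\gamma}\|(y_t-g_t)^\perp\|^2 .$$
Let $\widehat D=\operatorname{Av}_tD(u_t)+4\|u_T^\perp\|^2/T$ and $\widehat X=\operatorname{Av}_tX(u_t)$. By (20), $\widehat D\ge2\gamma U$. We sum the last display over $t$, and use $|x-y|^2\le\frac32|x|^2+3|y|^2$, (20) and (7). This yields
$$\widehat D\le\frac{3\delta}\gamma\widehat X+\frac{18}\gamma(V+4\alpha^2U).$$
Multiplying by $4\delta/3$ and using $4\delta^2/\gamma\le1/2\le1-2\delta$,
$$\operatorname{Av}_t\Omega(u_t)\ge(1-2\delta)\widehat X-\delta\widehat D\ge\frac\delta3\widehat D-\frac{24\delta}\gamma(V+4\alpha^2U).$$
For $\alpha\le\gamma/17$, the right side is at least $\frac{\delta\gamma}3U-\frac{24\delta}\gamma V$. This bounds the last term of (19) and proves (14). ∎

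### C. Proof of Theorems 1 and 2

Below, $C$ denotes constants that depend only on $(\delta,\gamma_0)$, respectively $(\delta,\gamma)$. In particular, they do not depend on $\eta$.

Let $\eta\ge\max\{1,1/\alpha_0,1/\alpha_1\}$. The condition $\alpha\le1/\eta$ makes Lemmas 2 and 3 applicable and gives $1\le1+\eta\alpha\le2$. The condition $\alpha\ge\eta T^{-1/4}$ gives $\eta\tau\le\alpha$. Hence (14) implies
$$\frac{1+\eta\alpha}MS\ge(1+\eta\alpha)Y+\frac{c_1\eta}M(\alpha Y'+\tau U)-\Big(\frac\rho M+C\eta\alpha\Big)Z-C\alpha G-C\eta\tau V .$$
By definition, $2\mu\mathcal L=2\mu\,\mathrm{Err}-(1+\eta\alpha)S/M$. We bound $\mathrm{Err}$, $G$ and $Z$ by Lemma 2, and use $\eta\alpha\le1$ again. This gives
$$2\mu\mathcal L\le\frac\rho M\zeta^2+(C-\eta)\,\alpha Y+\Big(C-\frac{c_1\eta}M\Big)(\alpha Y'+\tau U)+C\eta(\alpha\zeta^2+\tau V).$$
Now fix $\eta\ge\max\{C,CM/c_1\}$. The two middle terms are then nonpositive. Taking expectations and using (5),
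$$\mathbb E[\mathcal L]\le\frac\rho M\cdot\frac{\zeta^2}{2\mu}+\frac{C\eta}{2\mu}\Big(\alpha\zeta^2+\frac{5V_0}{\alpha\sqrt T}\Big).$$
For Mechanism 1 and its variant, $\rho/M=\delta^2/(1-2\delta)$. For Mechanism 2, $\rho/M=\delta^2\kappa^2/(1-\delta)^2$. This proves (2) and (3). ∎

### D. Proof of Corollary 1

(i) Budget balance gives $\sum_{i\in\mathcal B}P_i=h(\mathrm{Err}-\mathcal L)$. Take expectations.

(ii) Let $x=\mathbb E[F(\hat\theta)-F^*]$. By strong convexity, $x\le\mathbb E[\mathrm{Err}]$, which is finite by (i). Strong convexity also gives $\mathbb E|\hat\theta-\theta^*|\le\sqrt{2x/\mu}$. By (i) and the hypothesis on the rewards,
$$x\le\epsilon_T+\frac{\delta L_R}{1-\delta}\sqrt{\frac{2x}\mu}\le\epsilon_T+\frac x2+\frac{\delta^2L_R^2}{(1-\delta)^2\mu}.$$
Rearranging gives the claim.

(iii) Without attackers, $\bar\nu_t=0$, so $Y=Y'=0$. Then (9) gives $G\le C_0\tau(U+V)$. By (17) and (7),
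$$\gamma_0^2U\le\operatorname{Av}_t\|g_t\|^2\le3(G+V)+12\alpha^2U .$$
Since $\alpha,\tau\to0$, for large $T$ both $U$ and $\operatorname{Av}_t\|g_t\|^2$ are at most $CV$. Hence $\mathbb E[\mathrm{Err}]\to0$ by (9) and (5), and $\mathrm{Dis}\le2\lambda\,\mathbb E\sqrt U\to0$. Finally,
$$\frac1N\sum_i|P_i|\le\frac{2c}N\sum_i\operatorname{Av}_s\Delta_i^s\le2c\big((1+\eta\alpha)Z+\eta\tau\operatorname{Av}_t\|g_t\|^2\big).$$
By (8), the expectation of the right side has limit superior at most $\zeta^2/(\mu M)$. ∎

### E. Proof of Theorem 3

Let $\mathcal B_1,\dots,\mathcal B_q$ be the partition, and let $\ell(j)$ be the index of the set containing $j$. We assign a loss to every agent and let the attackers follow the protocol with their assigned losses. The models and payments then have the same distribution whichever set is attacking, namely their distribution in the attack-free run.

*Parts (i) and (ii).* Let $v_1,\dots,v_q$ be the vertices of a regular polygon centered at the origin, with
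$$|v_\ell|^2=|v|^2:=\frac{\zeta^2}{q(q-2)}=\frac{\delta^2\zeta^2}{1-2\delta}.$$
Give agent $j$ the loss $\frac\mu2|\theta|^2-(q-1)\langle v_{\ell(j)},\theta\rangle$.

If $\mathcal B=\mathcal B_\ell$, then $\nabla F(\theta)=\mu\theta+v_\ell$. The honest gradients have variance $((q-1)^2-1)|v|^2=\zeta^2$, so Assumption 2 holds. Let $\mathcal L_\ell$ be the net loss in this case.

Every agent is honest in exactly $q-1$ of the $q$ cases, and $qh=(q-1)N$. The payments therefore contribute $\frac1N\sum_jP_j\ge0$ to the average of the $\mathcal L_\ell$. Using $\sum_\ell v_\ell=0$,
$$\frac1q\sum_\ell\mathcal L_\ell\ge\frac1{2\mu N}\sum_{j\in[N]}\operatorname{Av}_t\Big[\mu^2|\theta_{j,t}|^2-\frac{2\mu}{q-1}\langle\theta_{j,t},v_{\ell(j)}\rangle+|v|^2\Big]. \tag{22}$$
Each bracket is at least $|v|^2(1-(q-1)^{-2})=\zeta^2/(q-1)^2$. This proves (i).

Since $\sum_jv_{\ell(j)}=0$, we may subtract the average of all $N$ models from $\theta_{j,t}$ in the inner product in (22). Dropping the term $\mu^2|\theta_{j,t}|^2$ then gives
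$$\max_\ell\mathbb E[\mathcal L_\ell]\ge\frac{|v|^2}{2\mu}-\frac{|v|}{q-1}\,\mathrm{Dis},$$
where $\mathrm{Dis}$ refers to the attack-free run. This proves (ii).

*Part (iii).* Let $p=1/(q-1)$, and choose $x\in\mathbb R^n$ with $p(1-p)|x|^2=\zeta^2$. Give the agents of $\mathcal B_1$ the loss $\frac\mu2|\theta|^2+\langle x,\theta\rangle$, and all other agents the loss $\frac\mu2|\theta|^2$.

If $\mathcal B=\mathcal B_1$, then $\nabla F(\theta)=\mu\theta$ and the honest variance is zero. If $\mathcal B=\mathcal B_2$, then $\nabla F(\theta)=\mu\theta+px$ and the honest variance is $\zeta^2$.

The agents outside $\mathcal B_1\cup\mathcal B_2$ form a fraction $1-p$ of the honest agents in both cases. Since $|\mu\theta|^2+|\mu\theta+px|^2\ge p^2|x|^2/2$, the two errors sum to at least
$$\frac{(1-p)p^2|x|^2}{4\mu}=\frac{p\zeta^2}{4\mu}.$$
One of the two expected errors is therefore at least $\delta\zeta^2/(8\mu)$. ∎
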